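# Determining the Weakest Pollution Source That NUMFACT Can Detect in High-Dimensional Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract and Key Words**

NUMFACT counts the "major" sources in a data set by resampling the eigenvectors of the correlation matrix and comparing a signal-to-noise statistic with 2. We ask how strong a source must be to pass this test. We consider $n$ Gaussian observations on $p\to\infty$ variables, with $p\ll n\le p^{3-c}$, equal noise eigenvalues, and a fixed number of resamples. There are finitely many sources, of bounded and separated strengths, where strength is the relative excess of a population eigenvalue over the noise eigenvalue. We prove that the detection threshold is

$$\max\left\{\left(\frac pn\right)^{1/4},\ \frac pn\cdot\frac{\log n}{\log\log n}\right\},$$

with leading constant exactly one. Sample eigenvalues alone detect sources on the smaller scale $(p/n)^{1/2}$. The main step evaluates the NUMFACT noise level, which depends nonlinearly on every bootstrap eigenvector.

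KEY WORDS: Bootstrap; Correlation Matrix; Detection Threshold; Eigenvectors; NUMFACT; Weak Factors.

# 1. INTRODUCTION

A receptor model cannot include every source that reaches a monitoring site. Park, Henry, and Spiegelman (1999) therefore designed NUMFACT to count only the major ones; see also Henry, Park, and Spiegelman (1999). They derive the cutoff value 2 with the dimension and the population eigenvalues held fixed. In that setting every source eventually stands far above the sampling error, so the theory does not say where "major" ends. This paper locates that boundary.

The corresponding question is well understood for methods based on eigenvalues; see Baik, Ben Arous, and Péché (2005), Paul (2007), Kritchman and Nadler (2008), and Fan, Guo, and Zheng (2022). Bootstrap variability of eigenvectors was used to select a dimension by Ye and Weiss (2003) and Luo and Li (2016). For the effects of high dimension on the bootstrap, see El Karoui and Purdom (2016), Dette and Rohde (2024), and Xie (2026). We know of no earlier detection threshold for NUMFACT.

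We first describe the answer heuristically. Put $\gamma=p/n$, take the noise eigenvalue as the unit, and consider a source with eigenvalue $1+\delta$. Resampling turns its eigenvector through an angle of about $\sqrt\gamma/\delta$. NUMFACT discounts the eigenvalue by the first power of this angle and divides by an average noise level. If that level is close enough to $1/2$, the statistic is approximately

$$2\,\frac{1+\delta}{1+\sqrt\gamma/\delta}.$$

This exceeds 2 when $\delta>\gamma^{1/4}$.

There is also a second obstacle. Some observations occur about $\log n/\log\log n$ times in a resample, and each of them acts as an artificial source of strength $\gamma\log n/\log\log n$. A weaker real source loses its place in the ordering of the bootstrap eigenvalues.

The difficult part is the noise level, which must be known to within $o(\gamma^{1/4})$. The individual noise eigenvectors need not be close to those of any approximating Gaussian matrix. We show that the particular average used by NUMFACT is nevertheless stable under every perturbation that is small in mean square.

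# 2. NOTATION AND DEFINITIONS

Let $X$ be the $n\times p$ data matrix. The population correlation matrix $\Re$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The sample correlation matrix $R$ has eigenvalues $l_1\ge\dots\ge l_p$ and orthonormal eigenvectors $b_1,\dots,b_p$.

Draw $N$ independent resamples, each consisting of $n$ rows taken with replacement. Write $b_i^*$ for the $i$th eigenvector of a resampled correlation matrix $R^*$, and *avg* for the average over the resamples. For $i<p$ define

$$\alpha_i=\mathit{avg}\sum_{k\le i}(b_k^tb_i^*)^2,\qquad W_i=\frac{\alpha_i}{1-\alpha_i}.$$

The NUMFACT statistic is

$$S_i=\frac{l_i}{(1+W_i^{-1/2})\cdot\mathit{noise}},\qquad \mathit{noise}=\frac1{p-1}\sum_{k=1}^{p-1}\frac{l_k}{1+\sqrt{W_k}},$$

and $S_p=0$. The hypothesis of $k$ major sources is accepted when $S_1,\dots,S_k$ exceed 2 and the other statistics do not. The modified procedure tests this hypothesis with $MS_i=S_i(p-k-1)/(p-1)$. We say that source $j$ is *detected* when $S_j>2$.

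Throughout,

$$\gamma=\frac pn,\qquad g=\gamma\,\frac{\log n}{\log\log n},\qquad \tau=\max(\gamma^{1/4},g).$$

# 3. HYPOTHESES AND ASYMPTOTIC RESULTS

Fix $c\in(0,1)$. All parameters other than $c$, $q$, and $N$ may depend on $n$. We make two assumptions.

A1. The rows of $X$ are independent with a common Gaussian distribution, and $\lambda_{q+1}=\dots=\lambda_p=\theta>0$. The *strengths* $\delta_j=\lambda_j/\theta-1$ are bounded.

A2. The number $N\ge1$ of resamples is fixed, $p\to\infty$, $p/n\to0$, and $n\le p^{3-c}$.

The population eigenvectors are unrestricted. Proofs are in the Appendix.

**Result 1:** Assume A1 and A2.

a. Fix $\xi\in(0,1/2)$ and put $\varepsilon=\sqrt\gamma+p^{-1/2+\xi}$. Then

$$\mathit{noise}/\theta=\tfrac12+O_P\big(\varepsilon\log^3(1/\varepsilon)\big).$$

In particular, $\mathit{noise}/\theta=\frac12+o_P(\gamma^{1/4})$.

b. Fix $j$. If $\delta_j/\gamma^{1/4}\to h\in(0,\infty)$ and $\delta_j\ge(1+c)\max(\delta_{j+1},g)$, then

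$$S_j=2+2\left(h-\frac1h\right)\gamma^{1/4}+o_P(\gamma^{1/4}).$$

The next result identifies the sources that are detected.

**Result 2:** Assume A1 and A2. Suppose that, for a fixed $q_0\in\{0,\dots,q\}$,

$$\delta_j\ge(1+c)\max(\delta_{j+1},\tau)\quad(j\le q_0),\qquad \delta_{q_0+1}\le(1-c)\tau.$$

Then

a. $P(S_j>2)\to1$ for $j\le q_0$;

b. $P(S_j<2)\to1$ for each fixed $j>q_0$.

With probability tending to one, both the original and the modified procedure reject every number of sources other than $q_0$.

*Remark 1.* Result 2 identifies the only number that the procedure can return. It does not assert that this number is accepted, since acceptance also depends on individual statistics $S_i$ whose index grows with $p$.

*Remark 2.* A missed source can have a very stable eigenvector. In Result 1b with $h<1$, the proof gives $W_j=(h^2+o_P(1))\gamma^{-1/2}\to\infty$, and yet $P(S_j<2)\to1$.

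*Remark 3.* Another fixed cutoff does not help. By Result 1a and Lemma 4(d), $S_j\le2(1+\delta_j)+o_P(1)$, so a cutoff above 2 misses every source whose strength tends to zero. The proof also gives $p^{-1}\sum_i|S_i-2\phi(a(i/p))|\to0$ in probability, with $\phi$ and $a$ defined in the Appendix. Since $\phi(a(s))\to1$ as $s\to1$, a cutoff below 2 is exceeded by a positive fraction of the noise statistics.

# 4. EVALUATION

The two terms in $\tau$ are equal when $n/p=(\log n/\log\log n)^{4/3}$. Thus the fourth root applies on all but a logarithmic part of the range in A2. Table 1 lists the regimes.

Table 1. Detection under A1 and A2, with $\ell_n=\log n/\log\log n$

| Sample size | Threshold for $\delta_j$ |
|---|---|
| $p\ll n\ll p\ell_n$ | No source of bounded strength is detected |
| $p\ell_n\lesssim n\le p\ell_n^{4/3}$ | $\ell_n\,p/n$ |
| $p\ell_n^{4/3}\le n\le p^{3-c}$ | $(p/n)^{1/4}$ |

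In the last regime, a source of strength $\delta$ requires about $p/\delta^4$ observations. Halving its strength multiplies the required sample size by 16. These are asymptotic statements, and we make no claim about their accuracy for small $p$.

# 5. COMPARISONS WITH OTHER METHODS

When $p/n$ has a positive limit, a sample covariance eigenvalue separates from the noise at $\delta=\sqrt\gamma$ (Baik et al. 2005; Paul 2007). The same scale suffices here. Lemma 4(d) gives $l_j/l_p=1+\delta_j+O_P(\sqrt\gamma)$ uniformly in $j$. Counting the ratios above $1+\kappa$ therefore recovers $q$ whenever $\sqrt\gamma\ll\kappa\ll\delta_q$.

For example, take $n=p^2$ and one source with $p^{-1/2}\ll\delta_1\ll p^{-1/4}$. With probability tending to one, this eigenvalue rule finds the source and NUMFACT misses it.

It is known that heavily weighted observations distort the leading bootstrap eigenvalues (El Karoui and Purdom 2016; Dette and Rohde 2024; Xie 2026). The term $g$ is the form this effect takes for NUMFACT. The term $\gamma^{1/4}$ arises from the way NUMFACT divides each eigenvalue into signal and noise.

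# 6. CONCLUSIONS AND OPEN PROBLEMS

Under A1 and A2, and for separated strengths, a major source in the sense of NUMFACT is one whose strength exceeds $\tau$. The procedure thus has a built-in minimum source size, which decreases much more slowly than the sampling error.

Our proof uses Gaussian data to separate the resampling error from the sample covariance matrix. It does not cover the skewed data for which NUMFACT is recommended, unbounded strengths, or a growing number of resamples. The bound $n\le p^{3-c}$ comes from the error term in Result 1a, and we do not claim that it is optimal.

## APPENDIX: PROOFS OF RESULTS 1 AND 2

We use five lemmas. Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_2=p^{-1/2}\|Y\|_F$. Constants $C$ may change from line to line. Take $\varepsilon$ from Result 1a, and put

$$L=\log(1/\varepsilon),\qquad s_i=i/p,\qquad \bar s=\min(s,1-s),\qquad \phi(t)=\frac{\sqrt t}{\sqrt t+\sqrt{1-t}}.$$

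A GOE matrix is a symmetric $p\times p$ matrix with independent centered Gaussian entries on and above the diagonal. Their variance is $2/p$ on the diagonal and $1/p$ elsewhere. Let $\varrho(x)=\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$ and $m(z)=\int\varrho(x)(x-z)^{-1}dx$. Define $\chi(s)$ by $\int_{\chi(s)}^2\varrho=s$.

We use the local semicircle law and eigenvalue rigidity (Erdős, Yau, and Yin 2012). With probability tending to one, a GOE matrix $A$ with eigenvalues $x_1\ge\dots\ge x_p$ satisfies

$$\left|\frac1p\operatorname{tr}(A-z)^{-1}-m(z)\right|\le\frac{p^\xi}{p\operatorname{Im}z},\qquad |x_k-\chi(s_k)|\le\frac{p^{-2/3+\xi}}{\min(k,p+1-k)^{1/3}}\tag{1}$$

for all $k$ and all $z$ with $|\operatorname{Re}z|\le5$ and $p^{-1+\xi}\le\operatorname{Im}z\le5$.

For $|y|\le2$ put

$$m_y(z)=\frac1{y/\sqrt2-z-m/2}=\frac{m}{1+ym/\sqrt2+m^2/2}.$$

The last denominator, as a polynomial in $m$, has both roots of modulus $\sqrt2$. Since $|m|\le1$, we have $|m_y|\le12$. Taking boundary values shows that $m_y$ is the Stieltjes transform of the probability density $K(y,x)\varrho(x)$, where

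$$K(y,x)=\left(x^2+y^2-3xy/\sqrt2+1/2\right)^{-1}.$$

This is the known overlap kernel for free addition (Biane 1998; Allez and Bouchaud 2013). It is smooth and positive on $[-2,2]^2$, and $K(-y,-x)=K(y,x)$. Define

$$a(s)=\int_{\chi(s)}^2K(\chi(s),x)\varrho(x)\,dx.$$

Then

$$a(1-s)=1-a(s),\qquad a(s)\asymp s,\qquad |a'(s)|\le C.\tag{2}$$

For the derivative bound, use $|\chi'(s)|\le C\bar s^{-1/3}$ and $\int_{\chi(s)}^2\partial_yK\,\varrho=O(\bar s)$.

In Lemmas 1 and 2, $A$ and $B$ are independent GOE matrices and $H=(A+B)/\sqrt2$. Let $e_i$ and $v_i$ be the eigenvectors of $A$ and $H$, ordered by their decreasing eigenvalues $x_i$ and $y_i$. For an interval $J$ put

$$P_J=\sum_{s_i\in J}v_iv_i^t,\qquad Q_J=\sum_{s_i\in J}e_ie_i^t,\qquad \Pi(s)=Q_{[0,s]}.$$

The first lemma is a form of eigenstate thermalization that is uniform over a spectral subspace. For estimates on individual eigenvectors, see Cipolloni, Erdős, and Schröder (2021) and Cipolloni, Erdős, Henheik, and Kolupaiev (2024).

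*Lemma 1.* With probability tending to one, (1) holds for $A$ and $H$, and the following bounds hold for every $r\ge\varepsilon^2$, every interval $J$ of length at most $2r$, and every unit vector $u$ in the range of $P_J$:

(a) $\|Q_{J'}u\|^2\le C(|J'|+r)$ for every interval $J'$;

(b) $|u^t\Pi(s)u-a(s)|\le C(\sqrt{r\bar s}+rL)$ for every $s\in J\cap[0,1]$.

*Proof.* We may assume that $r$ is below a small constant. Write $A=(H+B')/\sqrt2$, where $B'=(A-B)/\sqrt2$ is a GOE matrix independent of $H$. Condition on $H$ and work in its eigenbasis.

Let $G=(A-z)^{-1}$ and $\eta=\operatorname{Im}z$. A subscript $J$ denotes the principal block on the at most $3rp$ indices with $s_i\in J$. Let $G'$ be the resolvent of the complementary block of $A$, and let $Y$ be the off-diagonal block of $B'$. The Schur complement formula gives

$$G_J^{-1}=(H_J+B'_J)/\sqrt2-z-\tfrac12Y^tG'Y.$$

Here $Y$ is independent of $G'$. The Hanson–Wright inequality and a net of the unit sphere give, except with probability $Ce^{-rp}$,

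$$\|B'_J\|\le C\sqrt r,\qquad \left\|Y^tG'Y-\frac1p\operatorname{tr}G'\right\|\le C\left(\sqrt{r/p}\,\|G'\|_F+r/\eta\right).$$

Interlacing and (1) give $|p^{-1}\operatorname{tr}G'-m|\le Cr/\eta$. Also $\|G'\|_F^2=\operatorname{Im}\operatorname{tr}G'/\eta$, $\operatorname{Im}m\ge\eta/C$, and $|y_i-\chi(s_i)|\le\sqrt r$. Since $|m_y|\le12$, we can invert the Schur formula when $\eta\ge C_0r$, for a large constant $C_0$. This gives

$$\left\|G_J-\operatorname{diag}\big(m_{\chi(s_i)}(z)\big)\right\|\le C\left(\sqrt{\frac{r\operatorname{Im}m}{\eta}}+\frac r\eta\right)\tag{3}$$

for $|\operatorname{Re}z|\le5$ and $C_0r\le\eta\le5$. As $rp\ge p^{2\xi}$, a union bound over index intervals, dyadic $r$, and a polynomially fine grid of $z$ makes (3) simultaneous in these parameters.

(a) We may enlarge $J'$ within $[0,1]$ so that $|J'|\ge C_0r$. Write $\chi(J')=[x-\ell,x+\ell]$, so that $\ell\ge|J'|$. By (1), the eigenvalues indexed by $J'$ lie within $\eta=2\ell$ of $x$. Since $\operatorname{Im}m_y\le C\operatorname{Im}m$, (3) yields

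$$\|Q_{J'}u\|^2\le2\eta\operatorname{Im}u^tG(x+i\eta)u\le C\{\eta\operatorname{Im}m(x+i\eta)+r\}.$$

Finally, $\eta\operatorname{Im}m(x+i\eta)\le C\ell\sqrt{2-|x|}\le C|J'|$.

(b) Suppose $s\le1/2$; the other case follows by using $I-\Pi(s)$. Put $x=\chi(s)$. Let $\nu$ be the spectral measure of $A$ in $u$, and let $\nu_0$ have density $\sum_i(v_i^tu)^2K(\chi(s_i),\cdot)\varrho$. By (1) and part (a),

$$|u^t\Pi(s)u-\nu([x,\infty))|\le Cr.$$

Since $\chi$ is Hölder continuous of order $2/3$, we also have $|\nu_0([x,\infty))-a(s)|\le Csr^{2/3}$.

Put $\ell=2-x+r^{2/3}$, so that $\ell^{3/2}\le C(s+r)$. Both measures lie to the left of $2+\ell$. Integrate their Stieltjes transforms around the rectangle with vertices $x\pm i\ell$ and $2+\ell\pm i\ell$, omitting the two pieces where $|\operatorname{Im}z|<\eta_0=C_0r$.

Each omission costs at most $C\eta_0$ times the modulus of the transform at the upper end of that piece (Pleijel 1963). This follows by integrating the inequality

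$$\left|\arctan\frac{\eta_0}{t}-\frac{\eta_0t}{t^2+\eta_0^2}\right|\le\frac{C\eta_0^2}{t^2+\eta_0^2}.$$

By (3), these costs are $O(r)$. On the upper half of the remaining contour, $\operatorname{Im}m\le C\sqrt\ell$. Integrating (3) therefore gives

$$|(\nu-\nu_0)([x,\infty))|\le C\left(\sqrt{r\ell^{3/2}}+rL\right),$$

which proves (b). ∎

Let $w(s)=\phi'(a(s))$ on $[\varepsilon,1-\varepsilon]$, and extend $w$ continuously to $[0,1]$ by constants. By (2),

$$|w(s)|\le C(\bar s+\varepsilon)^{-1/2},\qquad |w'(s)|\le C(\bar s+\varepsilon)^{-3/2}.\tag{4}$$

*Lemma 2.* On the event of Lemma 1, let $\tilde H$ be any symmetric matrix with $\|\tilde H-H\|_2\le C_1\varepsilon$. Let $\tilde v_i$ be any orthonormal eigenbasis of $\tilde H$, ordered by decreasing eigenvalue, and put $\tilde a_i=\tilde v_i^t\Pi(s_i)\tilde v_i$. There are numbers $\sigma_i\ge\varepsilon$ with $p^{-1}\sum\sigma_i^2\le C\varepsilon^2$ such that

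(a) $|\tilde a_i-a(s_i)|\le C(\sqrt{\sigma_i\bar s_i}+\sigma_iL^2)$ for every $i$;

(b) $\left|p^{-1}\sum_iw(s_i)\{\tilde a_i-a(s_i)\}\right|\le C\varepsilon L^3$.

Here $C$ may depend on $C_1$.

*Proof.* Put $D=\sum s_jv_jv_j^t$ and $\sigma_i=\varepsilon+\|(D-s_i)\tilde v_i\|$. Let $\tilde y_i$ be the eigenvalues of $\tilde H$. Then $\sum\|(H-\tilde y_i)\tilde v_i\|^2=\|H-\tilde H\|_F^2$, and the Hoffman–Wielandt inequality bounds $\sum(\tilde y_i-y_i)^2$ by the same quantity. By (1), $|s_i-s_j|\le|y_i-y_j|+\varepsilon$. These three facts give the bound on $\sum\sigma_i^2$.

Fix $i$ and write $u,s,\sigma$ for $\tilde v_i,s_i,\sigma_i$. Let $r$ run through $\sigma,2\sigma,4\sigma,\dots$, stopping at the first value that is at least 1. There are at most $CL$ values. With $J_r=[s-r,s+r]$, put $u_\sigma=P_{J_\sigma}u$ and $u_r=(P_{J_r}-P_{J_{r/2}})u$ for $r>\sigma$. Then $u=\sum u_r$ and $\|u_r\|\le2\sigma/r$. Summing Lemma 1(a) over these pieces gives, for every interval $J$,

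$$\|Q_Ju\|\le C\sqrt{|J|+\sigma}.\tag{5}$$

(a) Expand $u^t\{\Pi(s)-a(s)\}u$ in the pieces and group the terms by the larger radius. By Lemma 1(b), its modulus is at most $C\sum_r(\sigma/r)(\sqrt{r\bar s}+rL)$. This proves (a).

(b) Use dyadic partitions of unity at the two ends of $[0,1]$. By (4), $w$ is a sum of $O(L)$ functions of the form $C\kappa^{-1/2}f(s)$ or $C\kappa^{-1/2}f(1-s)$. Here $\varepsilon\le\kappa\le1$, $|f|\le1$, $f$ is supported in $[0,\kappa]$, and its Lipschitz constant is at most $1/\kappa$. It suffices to prove

$$\left|\frac1p\sum_if(s_i)\{\tilde a_i-a(s_i)\}\right|\le C\varepsilon\sqrt\kappa\,L^2.\tag{6}$$

The reflected functions are handled by reversing the order and using $I-\Pi$.

Put $\hat s=\varepsilon\lfloor s/\varepsilon\rfloor$ and $F=\sum_j\Pi(\hat s_j)v_jv_j^t$. Computing $\operatorname{tr}Ff(D)$ in each of the two eigenbases gives

$$\sum_if(s_i)\{\tilde v_i^t\Pi(\hat s_i)\tilde v_i-v_i^t\Pi(\hat s_i)v_i\}=\sum_iZ_i,\tag{7}$$

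where, in the abbreviated notation,

$$Z_i=u^t\Pi(\hat s)\{f(s)-f(D)\}u+u^t\{\Pi(\hat s)-F\}f(D)u.$$

For any $s\in[0,1]$ and $r\ge\varepsilon$, the entries of $\{\Pi(\hat s)-F\}P_{J_r}$ in the bases $(e_k)$ and $(v_j)$ are

$$\big(1\{s_k\le\hat s\}-1\{s_k\le\hat s_j\}\big)\,e_k^tv_j,\qquad s_j\in J_r.$$

They vanish unless $s_k\in J_{2r}$. This matrix is therefore the difference of a row truncation and a block triangular truncation of $Q_{J_{2r}}P_{J_r}$, with $O(1/\varepsilon)$ blocks on each side. Such a triangular truncation multiplies the operator norm by at most $CL$, as one sees by splitting the triangle into dyadic squares (Kwapień and Pełczyński 1970). By Lemma 1(a), for every $u'$ in the range of $P_{J_r}$ and every vector $u$,

$$|u^t\{\Pi(\hat s)-F\}u'|\le CL\sqrt r\,\|Q_{J_{2r}}u\|\,\|u'\|.\tag{8}$$

Suppose first that $s_i\le2\kappa$. By (5) and Lemma 1(a), the first term of $Z_i$ has modulus at most

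$$C\sum_r(\kappa+r)\min(1,r/\kappa)\,\sigma/r\le CL\sigma.$$

By (5) and (8), the second has modulus at most $CL\sum_r r\|u_r\|\le CL^2\sigma$. The Cauchy–Schwarz inequality now gives

$$\frac1p\sum_{s_i\le2\kappa}|Z_i|\le C\varepsilon\sqrt\kappa\,L^2.$$

If $s_i>2\kappa$, then $Z_i=-\tilde v_i^tFf(D)\tilde v_i$. Apply (8) with center 0 and radius $\kappa$, and then (5), to obtain

$$|Z_i|\le CL(\kappa+\sigma_i)\pi_i,\qquad \pi_i=\|P_{[0,\kappa]}\tilde v_i\|.$$

We have $\pi_i\le2\sigma_i/s_i$ and $p^{-1}\sum\pi_i^2\le\kappa$. Use the first bound for $\kappa\pi_i$ and the second for $\sigma_i\pi_i$. Cauchy–Schwarz gives

$$\frac1p\sum_{s_i>2\kappa}|Z_i|\le C\varepsilon\sqrt\kappa\,L.$$

Finally, the first quadratic form in (7) is within $C\sigma_i$ of $\tilde a_i$, by (5). The second is within $C\varepsilon$ of $a(s_i)$, by Lemma 1 with $r=\varepsilon^2$. These replacements cost at most $C\varepsilon\sqrt\kappa$ in (6). ∎

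The next lemma is a standard Stein kernel computation; compare Mikulincer (2022).

*Lemma 3.* Let $z_1,\dots,z_n$ be independent $N(0,I_p)$ vectors, let $\sum c_i^2=1$, and put $Y=\sum c_i(z_iz_i^t-I)$. Then $Y$ can be coupled with a GOE matrix $B$ so that

$$E\|Y/\sqrt p-B\|_2^2\le Cp\sum c_i^4.$$

*Proof.* Let $E_k$ be an orthonormal basis of the symmetric matrices, and put $Y_k=\operatorname{tr}(E_kY)/\sqrt2$. For smooth test functions $f$, Gaussian integration by parts gives

$$E[Y_kf(Y)]=\sum_lE[\Gamma_{kl}\,\partial_lf(Y)],\qquad \Gamma_{kl}=\sum_ic_i^2z_i^tE_kE_lz_i.$$

For a centered vector satisfying such an identity, the squared quadratic Wasserstein distance to the standard Gaussian law is at most $E\|\Gamma-I\|_F^2$ (Ledoux, Nourdin, and Peccati 2015, Proposition 3.1). Here $E\Gamma=I$ and $\sum E_k^2=\frac{p+1}2I$. Hence

$$E\|\Gamma-I\|_F^2\le2\sum_ic_i^4\sum_{k,l}\|E_kE_l\|_F^2=\tfrac12p(p+1)^2\sum_ic_i^4.$$

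Rescaling proves the lemma. ∎

For the rest of the Appendix, assume A1 and A2. Consider one resample, and put $T=R/\theta$, $T^*=R^*/\theta$, and $\mu_i=l_i/\theta$.

*Lemma 4.* On an enlarged probability space there are a symmetric matrix $\Delta$ and a GOE matrix $B$ with the following properties. The pair $(\Delta,B)$ is independent of $R$, its law is invariant under simultaneous orthogonal conjugation, and

(a) $\|T^*-T-T^{1/2}\Delta T^{1/2}\|=O_P(\varepsilon\sqrt\gamma)$;

(b) $\|\Delta-\sqrt\gamma B\|_2=O_P(\gamma)$;

(c) the smallest eigenvalue of $\Delta$ is at least $-O_P(\sqrt\gamma)$, and for fixed $k$ its $k$th largest eigenvalue is $g+o_P(\tau)$.

Moreover,

(d) $\max_i|\mu_i-1-\delta_i|=O_P(\sqrt\gamma)$ and $p^{-1}\sum_{i>q}\{\mu_i-1-\sqrt\gamma\chi(s_i)\}^2=O_P(\varepsilon^2\gamma)$.

*Proof.* Correlations do not depend on location or scale, so we take the mean to be zero and the covariance to be $\Sigma=\Re/\theta$. Let $V$ and $V^*$ be the sample and bootstrap covariance matrices, with divisor $n$. Let $V_0$ and $V_0^*$ be those of the whitened observations $z_i$.

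Let $d_i$ be the number of times that row $i$ is drawn. We use the following standard multinomial facts:

$$\sum(d_i-1)^2=n+O_P(\sqrt n),\qquad \sum d_i^4=O_P(n),\qquad P(d_i\ge k)\le1/k!.$$

Also, for fixed $k$, the $k$th largest $d_i$ is $(1+o_P(1))\log n/\log\log n$. Indeed, for fixed $t>0$, the number of weights above $t\log n/\log\log n$ has mean $n^{1-t+o(1)}$, and its variance is at most its mean by negative association.

The centered data matrix equals $\sqrt n\,UV^{1/2}$. By Gaussian rotation invariance, $U$ is independent of $V$ and is uniform among the orthonormal $p$-frames perpendicular to $(1,\dots,1)^t$. Thus

$$V^*=V^{1/2}(I+\Delta)V^{1/2},\qquad I+\Delta=U^t\{\operatorname{diag}(d)-dd^t/n\}U.$$

The matrix $\Delta$ is orthogonally invariant and independent of $V$. Its law does not depend on $\Sigma$, so for (b) and (c) we may take $\Delta=V_0^{-1/2}(V_0^*-V_0)V_0^{-1/2}$. Centering changes $V_0$ and $V_0^*$ by $O_P(\gamma)$ in norm.

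The singular values of an $n'\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt{n'}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). In particular, $\|V_0-I\|=O_P(\sqrt\gamma)$.

(b) Up to centering, $V_0^*-V_0=n^{-1}\sum(d_i-1)(z_iz_i^t-I)$. Apply Lemma 3 conditionally on $d$, with $c_i$ proportional to $d_i-1$. The factors $V_0^{-1/2}$ add an error $O_P(\gamma)$ in $\|\cdot\|_2$.

Conjugating both members of this coupling by an independent Haar matrix makes it invariant, without changing its marginals or the distance. On the original space, draw $B$ from the resulting conditional law given $\Delta$, using independent randomness.

(c) Put $n_k=\#\{i:d_i\ge k\}$, and write

$$\sum_id_iz_iz_i^t=\sum_{k=1}^{\max d_i}\ \sum_{i:d_i\ge k}z_iz_i^t.$$

Apply the singular value bound with $t=p^{1/4}$ to each inner sum. Since $\sum n_k=n$ and $E\sum\sqrt{n_k/n}\le\sum(k!)^{-1/2}$, the spectrum of $V_0^*$ lies in

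$$\big[\,1-O_P(\sqrt\gamma),\ 1+(1+o_P(1))g+O_P(\sqrt\gamma)\,\big].$$

The same lower bound holds after deleting any fixed number $k$ of the heaviest rows. Their Gram matrix is $p(I_k+o_P(1))$. Restoring them therefore adds a nonnegative matrix with $k$ eigenvalues $(1+o_P(1))g$, which gives the matching lower bound on the $k$th eigenvalue. Multiplication on both sides by $V_0^{-1/2}$ changes each ordered eigenvalue by a factor $1+O_P(\sqrt\gamma)$. This proves (c).

(a) Bernstein's inequality, applied conditionally on $d$, shows that all diagonal entries of $\theta V$ and $\theta V^*$ are uniformly $1+O_P(\sqrt{\log n/n})$. Hence $T-V$ and $T^{1/2}-V^{1/2}$ have norm $O_P(\sqrt{\log n/n})$. By (c), the error in (a) is then $O_P((1+g)\sqrt{\log n/n})$. Under A2 this is $O_P(\varepsilon\sqrt\gamma)$.

(d) The first bound follows from $\|T-\Sigma\|=O_P(\sqrt\gamma)$. The second holds for the eigenvalues of $V_0$, by Lemma 3 with equal coefficients, the Hoffman–Wielandt inequality, and (1).

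Now $V$ has the same spectrum as $V_0^{1/2}\Sigma V_0^{1/2}$, which is a nonnegative perturbation of $V_0$ of rank at most $q$. By interlacing, the eigenvalue increments at indices $i>q$ sum to $O_P(\sqrt\gamma)$. Their mean square is therefore $O_P(\gamma/p)$. Replacing $V$ by $T$ completes the proof. ∎

*Lemma 5.* Fix $j$. Let $b=b_j^*$, $\Pi=\sum_{k\le j}b_kb_k^t$, $\Pi^\perp=I-\Pi$, and $\omega=\|\Pi^\perp b\|/\|\Pi b\|$.

(a) If $\delta_j\ge(1+c)\max(\delta_{j+1},g)$ and $\gamma^{1/4}=O(\delta_j)$, then $\omega=O_P(\sqrt\gamma/\delta_j)$. If also $\delta_j=O(\gamma^{1/4})$, then $\omega=(1+o_P(1))\sqrt\gamma/\delta_j$.

(b) If $\max(\delta_j,g)\le\gamma^{1/4}$, then $\omega\ge(1-o_P(1))\gamma^{1/4}$.

(c) If $g\ge\gamma^{1/4}$, $\delta_j<g$, and $|\delta_k-g|\ge cg$ for all $k$, then $\omega\to\infty$ in probability.

The same conclusions hold with $W_j^{-1/2}$ in place of $\omega$.

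*Proof.* Since zero strengths are allowed, we may assume $q>j$. Put $P=\sum_{k\le q}b_kb_k^t$, $P^\perp=I-P$, and $\Theta=\sum_{k\le q}\delta_kb_kb_k^t$.

Let $Y$ be a polynomial in $\Delta$ and $B$. Conditionally on $R$ and the conjugation orbit of $(\Delta,B)$, the mean of $\|YP\|_F^2$ is $q\|Y\|_2^2$. Thus $\|YP\|=O_P(\|Y\|_2)$. Apply this to $\Delta-\sqrt\gamma B$ and to $\Delta^2$, noting that

$$\|\Delta^2\|_2\le\|\Delta\|\,\|\Delta-\sqrt\gamma B\|_2+\sqrt\gamma\,\|\Delta\|_2\|B\|=o_P(\tau\sqrt\gamma).$$

Both $PBP$ and $PB^2P-P$ tend to zero in probability. Consequently, uniformly for $\beta$ in the range of $P$,

$$\|\Delta\beta\|=(1+o_P(1))\sqrt\gamma\,\|\beta\|,\qquad \|P\Delta P\|=o_P(\sqrt\gamma),\qquad \|\Delta^2P\|=o_P(\tau\sqrt\gamma).\tag{9}$$

Lemma 4 now gives

$$\|T^*-I-\Theta-P^\perp\Delta P^\perp\|=O_P((1+g)\sqrt\gamma)=o_P(\tau).\tag{10}$$

Let $1+t$ be the $j$th eigenvalue of $T^*$. Let $\Omega$ be the compression of $T^*-I$ to the range of $\Pi^\perp$. By (10), Lemma 4(c), and interlacing,

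$$t=\max(\delta_j,g)+o_P(\tau),\qquad -o_P(\tau)\le\Omega\le\max(\delta_{j+1},g)+o_P(\tau).\tag{11}$$

The eigenvector equation implies

$$(t-\Omega)\Pi^\perp b=\zeta,\qquad \zeta=\Pi^\perp T^*\Pi b.\tag{12}$$

Put $\beta=T^{1/2}\Pi b$, so that $(1-o_P(1))\|\Pi b\|\le\|\beta\|\le O_P(1)\|\Pi b\|$. Since $\Pi^\perp T\Pi=0$, Lemma 4(a), Lemma 4(d), and (9) give

$$\zeta=P^\perp\Delta\beta+o_P(\sqrt\gamma)\|\beta\|,\qquad \|\zeta\|=(1+o_P(1))\sqrt\gamma\,\|\beta\|.\tag{13}$$

(a) Here $\tau=O(\delta_j)$, so (11) gives $\|(t-\Omega)^{-1}\|=O_P(1/\delta_j)$. The first assertion follows from (12) and (13), and $\|\Pi b\|\to1$ in probability.

Suppose also that $\delta_j=O(\gamma^{1/4})$. By Lemma 4(a) and (c),

$$\|\beta\|^2\le b^tTb\le1+t+o_P(1)=1+o_P(1),$$

so $\|\beta\|\to1$ in probability. Equations (9), (10), and (13) give $\|\Omega\zeta\|=o_P(\tau\sqrt\gamma)$. Therefore

$$\Pi^\perp b=\frac\zeta t+\frac{(t-\Omega)^{-1}\Omega\zeta}{t}=\frac\zeta t+o_P(\sqrt\gamma/\delta_j),$$

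which proves the second assertion.

(b) By (11), $\|t-\Omega\|\le(1+o_P(1))\gamma^{1/4}$. Apply (12) and (13).

(c) Here $t=(1+o_P(1))g$, and (10) gives $\|(t-\Theta)Pb\|=o_P(g)$. With probability tending to one, every $\delta_k$ is at distance at least $cg/2$ from $t$. Hence $\|\Pi b\|\le\|Pb\|=o_P(1)$.

Finally, $W_j^{-1/2}$ lies between the smallest and largest values of $\omega$ over the $N$ resamples, and $N$ is fixed. ∎

*Proof of Result 1.*

(a) Fix one resample and take $B$ from Lemma 4. Let $x_i$ be the ordered eigenvalues of a further independent GOE matrix. Put $A=\sum x_ib_ib_i^t$ and $H=(A+B)/\sqrt2$.

After simultaneous conjugation by an independent Haar matrix, $A$ and $B$ are independent GOE matrices. The statements of Lemmas 1 and 2 are invariant under this conjugation. They therefore apply here, with $\Pi(s_i)=\sum_{k\le i}b_kb_k^t$ exactly.

By Lemma 4(d), $T^{1/2}-I$ is a matrix of rank at most $q$ plus a matrix of norm $O_P(\sqrt\gamma)$. Combining this with Lemma 4(a), (b), (d), and (1), we obtain

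$$\frac{T^*-I}{\sqrt{2\gamma}}=H+F_0+E_0,\qquad \operatorname{rank}F_0\le3q,\qquad \|E_0\|_2=O_P(\varepsilon).$$

Let $\psi(x)=\max(-3,\min(x,3))$ and $\tilde H=\psi(H+F_0+E_0)$. As a map on symmetric matrices, $\psi$ is a contraction in Frobenius norm. When $\|H\|<3$, at most $3q$ eigenvalues of $H+F_0$ lie outside $[-3,3]$. Then $\psi(H+F_0)-H$ has rank at most $6q$ and norm at most 6. Hence

$$\|\tilde H-H\|_2\le\|E_0\|_2+Cp^{-1/2}=O_P(\varepsilon).$$

The vectors $b_i^*$ form an ordered eigenbasis of $\tilde H$, so Lemma 2 applies to them.

Now average over the resamples, replacing each $\sigma_i$ by its maximum over them. Both conclusions of Lemma 2 then hold for $\alpha_i$, with probability arbitrarily close to one when $C$ and $n$ are large.

Put $\rho_i=\alpha_i-a(s_i)$. If $\bar s_i\ge\varepsilon$, then

$$|\phi(\alpha_i)-\phi(a(s_i))-w(s_i)\rho_i|\le C\min\big(\rho_i^2\bar s_i^{-3/2},\ |\rho_i|\bar s_i^{-1/2}\big)\le C\sigma_iL^2\bar s_i^{-1/2}.$$

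The first inequality uses Taylor's formula when $|\rho_i|\le\frac12\min\{a(s_i),1-a(s_i)\}$. Otherwise it uses the Hölder continuity of $\phi$ of order $1/2$. The second inequality follows from Lemma 2(a).

If $\bar s_i<\varepsilon$, then $|\rho_i|\le C\sigma_iL^2$. The same remainder is then at most

$$C\big(|\rho_i|^{1/2}+|\rho_i|\varepsilon^{-1/2}\big)\le C\sigma_iL^2\varepsilon^{-1/2}.$$

Since $p^{-1}\sum(\bar s_i+\varepsilon)^{-1}\le CL$, Cauchy–Schwarz bounds the average remainder by $C\varepsilon L^{5/2}$. Lemma 2(b) bounds the average linear term by $C\varepsilon L^3$.

It remains to sum the main term. Pair $i$ with $p-i$, as in Lemma 5 of Park et al. (1999). From (2) and $\phi(1-t)=1-\phi(t)$ we get $\sum_{i<p}\phi(a(s_i))=(p-1)/2$. Finally,

$$\frac{\mathit{noise}}\theta=\frac1{p-1}\sum_{i<p}\mu_i\{1-\phi(\alpha_i)\},$$

and replacing every $\mu_i$ by 1 costs $O_P(\sqrt\gamma+1/p)$. This proves the first assertion. For the second, take $\xi=c/8$. Then A2 gives $\varepsilon\le2\gamma^{1/4+c/16}$, so $\varepsilon L^3=o(\gamma^{1/4})$.

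(b) Part (a) and Lemma 4(d) give, for every fixed $j$,

$$\frac{S_j}2=\frac{1+\delta_j}{1+W_j^{-1/2}}+o_P(\gamma^{1/4}).\tag{14}$$

By Lemma 5(a), $W_j^{-1/2}=(h^{-1}+o_P(1))\gamma^{1/4}$. Substitution proves (b). ∎

*Proof of Result 2.* It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

(a) For $j\le q_0$, we may assume $\delta_j/\gamma^{1/4}\to h\in[1+c,\infty]$. If $h$ is finite, apply Result 1b. Otherwise Lemma 5(a) gives $W_j^{-1/2}=o_P(\delta_j)$, and (14) gives $S_j/2=1+\delta_j+o_P(\delta_j)$.

(b) For $j>q_0$, we may assume that either $g\le\gamma^{1/4}$ or $g>\gamma^{1/4}$ holds throughout. In the first case, Lemma 5(b) and (14) give

$$S_j/2\le1-(c+o_P(1))\gamma^{1/4}.$$

In the second case, Lemma 5(c) and (14) give $S_j\to0$ in probability.

Every hypothesis of $k>q_0$ sources is therefore rejected, because $MS_{q_0+1}\le S_{q_0+1}<2$ with probability tending to one. For $k<q_0$, the proof of (a) shows that $S_{k+1}-2$ exceeds a fixed positive multiple of $\gamma^{1/4}$ with probability tending to one. Passing to $MS_{k+1}$ changes the statistic by $O_P(1/p)=o_P(\gamma^{1/4})$, so both procedures reject these hypotheses as well. ∎
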